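# A Square-Root Law for the Particle Likelihood of a Filtering Micromovement Model at Ultra-High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the filtering micromovement model, a diffusion is observed through the counting processes of noisy, rounded transaction prices. Xiong and Zeng obtained the rate $n^{-1/2}$ for a branching filter with $n$ particles when the trading intensity $\lambda$ is fixed. We determine how the error depends on $\lambda$. We assume a scalar value process with bounded, elliptic, Lipschitz coefficients, a regular and informative noise law, and data generated by the model. The volatility may be known, or may depend on an unknown static parameter or on a reflected Brownian factor.

We first construct an online branching filter whose mean error is $O(\lambda^{1/4}n^{-1/2})$, up to an exponentially small term, both for the posterior and, in relative terms, for the likelihood. We then prove a matching lower bound for the likelihood. It holds for all unbiased particle filters driven by independent Brownian motions, whatever their branching rules, weights and guiding drifts, provided they look ahead by at most a small multiple of $\lambda^{-1/2}$ in time. In this class, the number of particles needed for the likelihood thus has the order of the square root of the number of trades. This is also the order of the mutual information between signal and data. Finally, the Xiong–Zeng filter succeeds with $\lambda^{1/2+\epsilon}$ particles for a suitable mesh, but its likelihood fails with $\lambda^{3/4-\epsilon}$ particles when the mesh is at most $1/\lambda$.

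*2020 Mathematics Subject Classification.* Primary: 60G35; Secondary: 65C35, 60J80, 62M20, 91G60.

Key Words: Particle filters, branching, counting process, likelihood, lower bound, stochastic volatility, ultra-high frequency data.

## 1 Introduction

Transaction prices arrive at random times, lie on a grid of ticks, and are distorted by trading noise. The filtering micromovement model (FM model) of Zeng [21] describes them by one counting process for each price level, with intensities that depend on a latent value process. Its normalized filter is the posterior law of the value. The total mass of its unnormalized filter is the likelihood, which is needed for Bayes factors and for particle Markov chain Monte Carlo [1].

Xiong and Zeng [20] approximate both filters by $n$ particles that branch with minimal variance [9] on a time mesh $\delta$. They obtain the rate $n^{-1/2}$ as $\delta\to0$. With Brownian observations, in contrast, refining the mesh degrades the rate [8]. Their trading intensity is fixed, however, and the constants in their proof grow at least exponentially with it. A liquid asset trades many thousands of times a day, so the result does not say how many particles such data require. Stochastic volatility and unknown parameters are also left open in [20].

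The general theory does not answer this question. For a stable hidden Markov model with $N$ observations, the likelihood is estimated with a number of particles proportional to $N$ [4, 5]. Time-uniform estimates are now available for broad classes of non-compact models [10]. These results concern a fixed model and a growing horizon. When more and more trades fall in a fixed period, the transition between trades degenerates and the mixing constants are lost. Fine discretizations are studied in [7], but for a fixed bounded potential, so that the information in the data stays bounded.

Few lower bounds apply to more than one algorithm. Importance sampling needs a sample size exponential in a relative entropy [6]. Multinomial resampling at every step can need a population linear in the number of steps [22]. For annealed samplers, [19] derives a variance barrier under an idealized independence model. For worst-case sampling problems with $N$ steps, [13] shows that particle methods without look-ahead need at least of order $\log N/\log\log N$ particles. We know of no earlier matching upper and lower bounds over a class of particle filters in the high-frequency regime.

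In this paper, the period is $[0,1]$ and the trading intensity is of order $\lambda\to\infty$. Under Assumptions 1–3 below, and for $1\le n\le e^{c\sqrt\lambda}$, the smallest mean relative error of a particle likelihood has the order

$$\min\{1,\lambda^{1/4}n^{-1/2}\}.$$

The upper bound (Theorem 1) is attained by an explicit online filter. It also holds for the joint posterior of the value and its volatility factor, and it requires no mixing. In particular, a static volatility parameter does not change the order.

The lower bound (Theorem 2) covers unbiased filters whose particles are driven by independent Brownian motions. It allows arbitrary adaptive branching, random population sizes, guided proposals, and a look-ahead of $c\lambda^{-1/2}$, which contains of order $\sqrt\lambda$ trades. It concerns the likelihood and not the posterior of the current value alone. It does not cover quasi-Monte Carlo or grid methods.

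Theorem 3 treats the filter of [20]. That filter is nearly optimal when $\delta$ is a small multiple of $\lambda^{-1/2}$, but letting $\delta\to0$ costs a power of $\lambda$.

Several of our tools are borrowed. Branching within cells comes from the weighted ensemble method [2, 14], and resampling by square roots of weights is discussed in [17]. The scales $\lambda^{-1/2}$ and $\lambda^{-1/4}$ are those of [12], and our auxiliary estimators are pre-averages [15]. We use coupling by change of measure [3] and the marked lineage of [1, 18]. The first step of Lemma 5 is an elementary version of the variation distance bounds of [16].

Section 2 gives the model. Section 3 defines the particle systems and states the theorems. Section 4 estimates what past and future data reveal about the current state. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

The letters $K$ and $c$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on the constant $K_0$ in the assumptions. The intensity $\lambda$ is always taken sufficiently large.

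## 2 The Model and the Filters

### 2.1 The Micromovement Model at High Intensity

The signal is $S_t=(X_t,\theta_t)\in\mathbb R\times[0,1]$. Here $X$ is the value, measured in ticks, and $\theta$ is a volatility factor.

**Assumption 1** *For some $\nu\in[0,1]$,*

$$dX_t=\mu(S_t)dt+\sigma(S_t)dB_t,\qquad \theta_t=\operatorname{dist}(\theta_0+\nu W_t,2\mathbb Z),$$

*where $S_0$ and the Brownian motions $B,W$ are independent. The law $\pi_0$ of $S_0$ is supported in $[-K_0,K_0]\times[0,1]$. The functions $\mu,\sigma$ are $K_0$-Lipschitz, with $|\mu|\le K_0$ and $K_0^{-1}\le\sigma\le K_0$. Moreover, $\sigma(x,\theta)-\sigma(x,\theta')\ge(\theta-\theta')/K_0$ for $\theta\ge\theta'$.*

For $\nu>0$, the factor is a reflected Brownian motion. For $\nu=0$, it is a static parameter with an arbitrary prior. A point prior gives a known volatility function.

**Assumption 2** *The data are $Y=(Y_k)_{k\in\mathbb Z}$, where $Y_k$ counts trades at price $k$. Given the signal, these are independent Poisson processes with intensities $\lambda g_k(X_t)$, where $g_k=ap_k$. The function $a$ is $K_0$-Lipschitz, $K_0^{-1}\le a\le K_0$, and $\sum_kp_k=1$.*

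**Assumption 3** *The functions $p_k$ are positive and continuously differentiable, and*

$$|(\log p_k)'(x)|\le K_0(1+|k-x|),\qquad \sum_ke^{|k-x|/K_0}p_k(x)\le K_0 .$$

*The mean price $H(x)=\sum_kkp_k(x)$ has a $K_0$-Lipschitz derivative with $H'\ge K_0^{-1}$.*

**Remark 1** Assumption 3 holds when Gaussian or logistic noise, with density $f$, is added to the value and the sum is rounded. In that case $H'(x)=\sum_kf(k-\frac12-x)$ is smooth, positive and periodic. Unlike [20], we use an unbounded price grid and bounded elliptic coefficients. This keeps the informativeness of the data uniform in $x$, but it excludes geometric Brownian motion observed on an arithmetic grid.

Termwise differentiation shows that $H'$ is bounded. It also shows that the noise variance $H_2(x)=\sum_k(k-H(x))^2p_k(x)$ is bounded and Lipschitz. Furthermore,

$$|\log(g_k(x)/g_k(x'))|\le K|x-x'|\,(1+|k-x|+|x-x'|).\tag{1}$$

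Use $|e^z-1|\le|z|e^{|z|}$ and the exponential moment. For some $\epsilon_0>0$, this gives

$$\chi(x,x'):=\sum_k\frac{(g_k(x)-g_k(x'))^2}{g_k(x')}\le K|x-x'|^2\qquad\text{if }|x-x'|\le\epsilon_0 .\tag{2}$$

For all $x,x'$ we have

$$\sum_k\Big[g_k(x)\log\frac{g_k(x)}{g_k(x')}-g_k(x)+g_k(x')\Big]\le K|x-x'|^2 .\tag{3}$$

Indeed, the left side is at most $\chi(x,x')$, and (1) covers the case $|x-x'|>\epsilon_0$.

### 2.2 Likelihood and Filters

Let $P$ be the law of the model. Under the reference measure $Q$, the signal has the same law, while the $Y_k$ are Poisson processes of rates $\lambda g_k(0)$, independent of each other and of the signal. Then $dP=L_{0,1}\,dQ$, where

$$L_{t,t'}=\exp\Big\{\sum_k\int_{(t,t']}\log\frac{g_k(X_r)}{g_k(0)}\,dY_k(r)-\lambda\int_t^{t'}(a(X_r)-a(0))\,dr\Big\}.$$

For deterministic paths $x_\cdot$ and $x'_\cdot$, the exponential formula for Poisson processes gives

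$$E^Q\big[L_{t,t'}(x_\cdot)^2/L_{t,t'}(x'_\cdot)\big]=\exp\Big\{\lambda\int_t^{t'}\chi(x_r,x'_r)\,dr\Big\}.\tag{4}$$

We call $\omega=(S_0,B,W)$ the signal path and put $\mathcal F_t=\sigma(\omega_{\le t},Y_{\le t})$. The symbols $\mathbb E$ and $\mathbb P$ refer to the signal alone, with the data held fixed. For a bounded function $F(\omega,Y)$, set

$$\langle V,F\rangle=\mathbb E[L_{0,1}F],\qquad Z=\langle V,1\rangle,\qquad \pi=V/Z,\qquad \psi_t(s)=\mathbb E[L_{t,1}\mid S_t=s].$$

Thus $Z$ is the likelihood, $\pi$ is the posterior of the whole path, and $\psi_t$ is the likelihood of the future data. The mutual information between signal and data is $I=E^P\log(L_{0,1}/Z)$.

The time and space scales for $X$ and for $\theta$ are

$$\tau=\lambda^{-1/2},\quad \ell=\lambda^{-1/4};\qquad \ell_*=\max(\ell,\sqrt{\nu\ell}),\quad \tau_*=\tau/\ell_*^2 .$$

They satisfy $\ell\le\tau_*\le1$ and $\nu^2\tau_*\le\ell_*^2$. The last inequality is an equality if $\tau_*<1$.

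## 3 Branching Particle Systems

We first define the class to which the lower bound applies.

**Definition 1** *A particle filter with look-ahead $\Delta$ is a finite population of paths $\omega^i$ with weights $v^i_t\ge0$. It is adapted to a filtration $(\mathcal G_t)$ with $\sigma(Y)\subset\mathcal G_0$ and has the following properties.*

*(a) The conditional mean of $\sum_iv_0^i\delta_{S^i_0}$ given $Y$ is $\pi_0$.*

*(b) Between branching times, particle $i$ solves the signal equations with $dB^i=d\beta^i+b^idt$ and $dW^i=d\bar\beta^i+\bar b^idt$. All the $\beta^i,\bar\beta^i$ are independent $(\mathcal G_t)$-Brownian motions, and the drifts are predictable and square integrable in time. The weight is multiplied by the likelihood $L$ of the new piece of path and by the Girsanov factor*

$$\exp\Big\{-\int b^id\beta^i-\int\bar b^id\bar\beta^i-\tfrac12\int\big((b^i)^2+(\bar b^i)^2\big)dt\Big\}.$$

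*(c) At finitely many predictable times, each particle is replaced by zero or more copies, which inherit its path. Given the past, the expected total weight of the copies equals the weight of the parent. Different parents need not branch independently.*

*(d) The conditional law given $Y$ of the population, weights and drifts up to time $t$ depends only on $Y_{\le t+\Delta}$.*

*(e) The output $V^n=\sum_iv^i_1\delta_{\omega^i}$ has total mass $Z^n$ with $E[Z^n\mid Y]=Z$.*

*The mean size of the filter is $E^P\int_0^1m_t\,dt$, where $m_t$ is the number of particles.*

Both $P$ and $Q$ are extended by the conditional law of the particles given the data. Condition (e) only excludes a loss of mass through strict local martingales.

**Definition 2** *The error of a particle filter is*

$$\mathcal E(V^n)=\sup_{|F|\le1}E^P\frac{|\langle V^n-V,F\rangle|}{Z}=\sup_{|F|\le1}E^Q|\langle V^n-V,F\rangle| .$$

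The test function may depend on the data. For example, it may be the indicator of a shrinking credible interval. Let $\pi^n=V^n/Z^n$, with $\pi^n=0$ if $Z^n=0$. For $|F|\le1$,

$$E^P|Z^n/Z-1|\le\mathcal E(V^n)\le2,\qquad E^P|\langle\pi^n-\pi,F\rangle|\le2\,\mathcal E(V^n).$$

We now describe two filters in this class. Divide the state space into rectangular *cells* of sides $\ell\times\ell_*$. Let $\delta=1/J$ and $t_j=j\delta$.

**Step 0, Initializing.** Draw $n$ independent particles from $\pi_0$, each of weight $1/n$. Set $j=1$.

**Step 1, Moving.** On $(t_{j-1},t_j]$, move the particles independently according to the signal law. Multiply each weight by its $L_{t_{j-1},t_j}$. If $j=J$, stop.

**Step 2, Allocating.** For each occupied cell $C$, compute its total weight $v(C)$ and choose an offspring weight $\bar v_j(C)$.

**Step 3, Branching.** For particle $i$ in cell $C$, put $w_i=v^i/\bar v_j(C)$. Independently of the others, replace it by $\xi_i\in\{\lfloor w_i\rfloor,\lfloor w_i\rfloor+1\}$ copies of weight $\bar v_j(C)$, where $\xi_i$ has mean $w_i$. Increase $j$ and return to Step 1.

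The variance of $\xi_i$ is $\gamma_i=\{w_i\}(1-\{w_i\})\le w_i$, where braces denote the fractional part. We consider two choices in Step 2.

- The *square-root rule* takes $\bar v_j(C)=n^{-1}\sqrt{v(C)}\sum_{C'}\sqrt{v(C')}$.
- The *equal-weight rule* takes $\bar v_j(C)$ to be the average weight of all current particles, which we write as $\eta_j/n$. This is the filter of [20].

Both have look-ahead $0$ and mean size at most $n$. The following results hold under Assumptions 1–3.

**Theorem 1** *There are constants $c_0,K$ such that, for $\lambda\ge K$ and $n\ge1$, the square-root rule with $J=\lceil\sqrt\lambda/c_0\rceil$ satisfies*

$$\mathcal E(V^n)\le K\lambda^{1/4}n^{-1/2}+Ke^{-\sqrt\lambda/K}.$$

**Theorem 2** *There is $c>0$ such that, for $\lambda\ge1/c$, every particle filter with look-ahead $\Delta\le c\lambda^{-1/2}$ and mean size at most $n$ satisfies*

$$E^P|Z^n/Z-1|\ge c\min\{1,\lambda^{1/4}n^{-1/2}\}.$$

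*If $\lambda\to\infty$, $\Delta\sqrt\lambda\to0$ and $n/\sqrt\lambda\to0$, then $Z^n/Z\to0$ in $P$-probability. If all the drifts $b^i$ vanish, both statements hold without any restriction on $\Delta$.*

**Corollary 1** *We have $I\asymp\sqrt\lambda$. For some $c>0$, all large $\lambda$ and $1\le n\le e^{c\sqrt\lambda}$, the infimum of $\mathcal E(V^n)$ over particle filters with look-ahead at most $c\lambda^{-1/2}$ and mean size at most $n$ has the order $\min\{1,\sqrt{I/n}\}$. The same holds for $E^P|Z^n/Z-1|$.*

**Theorem 3** *Consider the equal-weight rule. Fix $\epsilon>0$ and let $\lambda\to\infty$.*

*(a) If $J=\lceil\sqrt\lambda/c_0\rceil$ and $n\ge\lambda^{1/2+\epsilon}$, then $\mathcal E(V^n)\to0$.*

*(b) If $\delta\le1/\lambda$ and $n\le\lambda^{3/4-\epsilon}$, then $Z^n/Z\to0$ in $P$-probability.*

Each of the next three sections states its lemmas first and proves them in a subsection.

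## 4 Localization and Resolution

Two facts drive the upper bound. Past data confine the state to a few cells. Future data can hardly distinguish two states in the same cell.

In this section and in the proof of Lemma 7, $O(r)$ denotes a random variable whose $L^p(P)$ norm is at most $K_pr$ for every $p<\infty$. Let $\tilde Y_k$ be $Y_k$ minus its $P$-compensator. Let $\bar Y_t$ be the average price of the trades in $(t,t+\tau]$, or $0$ if there are none.

**Lemma 1** *Let $0\le t_0\le t\le t_0+2\tau$ and $t+\tau\le1$. Put $x=X_{t_0}$ and*

$$\zeta(t_0,t)=\frac{H'(x)\sigma(S_{t_0})}{\tau}\int_t^{t+\tau}(B_r-B_{t_0})\,dr+\frac{\tau}{a(x)}\sum_k(k-H(x))\big(\tilde Y_k(t+\tau)-\tilde Y_k(t)\big).$$

*Then $\zeta(t_0,t)=O(\ell)$ and $\bar Y_t-H(x)=\zeta(t_0,t)+O(\ell^2)$.*

**Lemma 2** *(a) There is a process $\hat X$, predictable for the filtration of the data, such that $\sup_{j\tau<t\le(j+1)\tau}|X_t-\hat X_t|$ is $O(1)$ for $j=0$ and $O(\ell)$ for $j\ge1$.*

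*(b) For $0<t\le1$, there is a function $\hat\theta_t$ of $Y_{\le t}$ with $\theta_t-\hat\theta_t=O(\ell_*t^{-1/2})$.*

*(c) $I\le K\sqrt\lambda$.*

For $s=(x,\theta)$ and $s'=(x',\theta')$, let $d(s,s')^2=(x-x')^2/\ell^2+(\theta-\theta')^2/\ell_*^2$.

**Lemma 3** *There is $\epsilon_1\in(0,\epsilon_0/2]$ such that, if $|x-x'|\le\epsilon_1$ and $|\theta-\theta'|\le\epsilon_1$, then for all $t\le 1$,*

$$E^Q\big[\psi_t(s)^2/\psi_t(s')\big]\le\exp\{Kd(s,s')^2\}.$$

For a signal path on $[t,t+\delta]$, put $G=L_{t,t+\delta}\,\psi_{t+\delta}(S_{t+\delta})$. Let $A$ be the event that neither coordinate moves by more than $\epsilon_1/3$ during this step. We write $\mathbb E_s$ when $S_t=s$.

**Lemma 4** *There is $c_0\in(0,1]$ such that, for $\delta\le c_0\tau$, we have $\mathbb P_s(A^c)\le Ke^{-\sqrt\lambda/K}$. Moreover, for $s,s'$ in the same cell,*

$$E^Q\big[\mathbb E_s[G^21_A]/\psi_t(s')\big]\le K .$$

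### 4.1 Related Proofs for Localization and Resolution

**Proof:** (of Lemma 1) Let $r\in[t_0,t_0+3\tau]$. The Burkholder–Davis–Gundy inequality gives $|S_r-S_{t_0}|=O(\ell)$. A second application gives

$$X_r-x=\sigma(S_{t_0})(B_r-B_{t_0})+O(\ell^2).$$

Given the signal, the number $N$ of trades in the window is Poisson with mean $\lambda\int_t^{t+\tau}a(X_r)dr$. Since $\lambda\tau=1/\tau$, we get $\tau N=a(x)+O(\ell)$.

Given the signal, the sum in $\zeta$ is a centered compound Poisson variable. By Rosenthal's inequality and Assumption 3, it is $O(\tau^{-1/2})$. Hence $\zeta=O(\ell)$. Next,

$$\tau N(\bar Y_t-H(x))=\frac1\tau\int_t^{t+\tau}a(X_r)(H(X_r)-H(x))\,dr+\tau\sum_k(k-H(x))\big(\tilde Y_k(t+\tau)-\tilde Y_k(t)\big).$$

The right side equals $a(x)\zeta+O(\ell^2)$. On $\{\tau N\ge1/(2K_0)\}$, division by $\tau N$ proves the claim. The complement has probability at most $e^{-c/\tau}$, and all variables involved have moments polynomial in $\lambda$. Its contribution is therefore $O(\ell^2)$. ■

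**Proof:** (of Lemma 2) (a) Take $\hat X_t=0$ on $[0,\tau]$. For $j\ge1$, take $\hat X_t=H^{-1}(\bar Y_{(j-1)\tau})$ on $(j\tau,(j+1)\tau]$. The claim follows from Lemma 1, since $H^{-1}$ is Lipschitz.

(b) For $t<2\tau$, take $\hat\theta_t=0$. Otherwise, let $j_*=\lfloor\min(t,\tau_*)/(2\tau)\rfloor$ and $r_j=t-2j\tau$ for $1\le j\le j_*$. By Lemma 1,

$$\Theta_j:=(\bar Y_{r_j+\tau}-\bar Y_{r_j})^2/\tau=z_j^2/\tau+O(\ell),\qquad z_j=\zeta(r_j,r_j+\tau)-\zeta(r_j,r_j).$$

The Brownian part of $z_j$ is $H'\sigma$ times the stochastic integral of a tent function whose squared $L^2$ norm is $2\tau/3$. This part is orthogonal to the jump part. Computing the bracket of the jump part, with $\lambda\tau^2=1$, gives

$$E^P[z_j^2/\tau\mid\mathcal F_{r_j}]=\Psi(S_{r_j})+O(\ell),\qquad \Psi(x,\theta)=\tfrac23H'(x)^2\sigma(x,\theta)^2+2H_2(x)/a(x).$$

The function $\Psi$ is Lipschitz and increases in $\theta$ with slope at least $c$.

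The intervals $(r_j,r_j+2\tau]$ are disjoint, so the conditionally centered variables $z_j^2/\tau$ are martingale differences of size $O(1)$. Also, $\theta_{r_j}-\theta_t=O(\nu\sqrt{\tau_*})=O(\ell_*)$. Burkholder's inequality yields

$$\frac1{j_*}\sum_j\Theta_j=\frac1{j_*}\sum_j\Psi\big(H^{-1}(\bar Y_{r_j}),\theta_t\big)+O(j_*^{-1/2}+\ell_*).$$

Let $\hat\theta_t\in[0,1]$ be the value which, in place of $\theta_t$, makes the two averages closest. Then $\theta_t-\hat\theta_t=O(j_*^{-1/2}+\ell_*)$. Finally, $j_*^{-1/2}\le K(\ell t^{-1/2}+\ell_*)\le K\ell_*t^{-1/2}$.

(c) Let $\hat L$ be $L_{0,1}$ evaluated along $\hat X$. It is the terminal value of a positive $Q$-local martingale starting at $1$. Hence $E^P[\hat L/Z]\le1$, and $E^P\log(\hat L/Z)\le0$ by Jensen's inequality. Compensating the jumps and using (3) and part (a),

$$I\le E^P\log(L_{0,1}/\hat L)\le K\lambda\int_0^1E^P|X_t-\hat X_t|^2dt\le K\lambda(\tau+\ell^2)=2K\sqrt\lambda .\qquad■$$

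**Proof:** (of Lemma 3) Shift time so that the remaining interval starts at $0$. Let $S$ start from $s$. We build a process $S'$ that starts from $s'$, stays close to $S$, and has the signal law after a change of measure.

If $\tau_*<1$, put $e_r=(\theta'-\theta)(1-r/\tau_*)^+$ and $\bar q=\dot e/\nu$. If $\tau_*=1$, put $e_r=\theta'-\theta$ and $\bar q=0$. In both cases,

$$\int e^2dr\le\tau\,d(s,s')^2,\qquad \int\bar q^2dr\le d(s,s')^2 .\tag{5}$$

Set $\theta'_r=\operatorname{dist}(\theta+\nu W_r+e_r,2\mathbb Z)$, so that $|\theta'_r-\theta_r|\le|e_r|$. Set $X'=X+D$, where $D_0=x'-x$ and

$$dD=\varsigma\,dB-\tau^{-1}\phi(D)\,dr,\qquad \varsigma=\sigma(S')-\sigma(S),\qquad \phi(D)=\epsilon_1\tan(D/\epsilon_1).$$

This equation has a unique solution until $|D|$ reaches $\pi\epsilon_1/2$. Up to that time,

$$dX'=\mu(S')dr+\sigma(S')(dB+q\,dr),\qquad q=\frac{\mu(S)-\mu(S')-\phi(D)/\tau}{\sigma(S')}.$$

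Use (2), $|D|\le|\phi(D)|$ and $\lambda=\tau^{-2}$. There is $K_1$, independent of $\epsilon_1$, such that

$$3q^2+2\lambda\chi(X,X')\le K_1\tau^{-2}\phi(D)^2+K_1e^2 .\tag{6}$$

Let $\Phi(D)=-\epsilon_1^2\log\cos(D/\epsilon_1)$. Then $\Phi'=\phi$, $\Phi''=1+\phi^2/\epsilon_1^2$ and $\Phi(D_0)\le D_0^2$. Since $|\varsigma|\le K_0(|D|+|e|)\le3K_0\epsilon_1$, we have $\frac12\Phi''\varsigma^2\le6K_0^2\phi^2+K_0^2e^2$. By Itô's formula, the local martingale $N=\int\phi\varsigma\,dB$ satisfies

$$N_r\ge\Phi(D_r)-\Phi(D_0)+\int_0^r\big[(\tau^{-1}-6K_0^2)\phi^2-K_0^2e^2\big].$$

With $z=2K_1/\tau$, it follows that

$$zN_r-\tfrac{z^2}2\langle N\rangle_r\ge z\Phi(D_r)-z\Phi(D_0)-zK_0^2\int_0^re^2+\frac{K_1}{\tau^2}\big(2-12K_0^2\tau-18K_1K_0^2\epsilon_1^2\big)\int_0^r\phi^2 .$$

Choose $\epsilon_1$ small and $\lambda$ large so that the last parenthesis is at least $1$. The exponential of the left side is a supermartingale. By (5), at every stopping time $r$ before the exit,

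$$\mathbb E\exp\Big\{z\Phi(D_r)+K_1\tau^{-2}\int_0^r\phi^2\Big\}\le\exp\{Kd(s,s')^2\}.\tag{7}$$

Since $\Phi$ tends to infinity at the boundary, $D$ never exits. Thus (7) holds on the whole interval.

Put $N'=\int q\,dB+\int\bar q\,dW$ and $\Gamma=\exp(-N'-\frac12\langle N'\rangle)$, both at the terminal time. By (5)–(7), Novikov's condition holds, so $S'$ has the signal law under $\Gamma\,\mathbb P$. Hence $\psi_t(s')=\mathbb E[\Gamma L(X')]$. The Cauchy–Schwarz inequality gives

$$\psi_t(s)^2\le\psi_t(s')\,\mathbb E\big[\Gamma^{-1}L(X)^2/L(X')\big].$$

The coupling does not involve the data, so we may apply (4). Since $\mathbb E e^{2N'-2\langle N'\rangle}\le1$, another use of Cauchy–Schwarz gives

$$E^Q\frac{\psi_t(s)^2}{\psi_t(s')}\le\mathbb E\big[\Gamma^{-1}e^{\lambda\int\chi}\big]\le\Big(\mathbb E\,e^{3\langle N'\rangle+2\lambda\int\chi}\Big)^{1/2}.$$

The claim follows from (5)–(7). ■

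**Proof:** (of Lemma 4) The bound on $\mathbb P_s(A^c)$ follows from the exponential martingale inequality.

Let $S,S'$ be independent signal paths from $s,s'$, and mark the quantities for $S'$ by primes. Put $\rho=\sup_rd(S_r,s)$, the supremum being over the step. Since $\psi_t(s')\ge\mathbb E[G'1_{A'}]$ and $\mathbb P(A')\ge\frac12$, Cauchy–Schwarz gives $1/\psi_t(s')\le4\,\mathbb E[1_{A'}/G']$.

For large $\lambda$, the sides of a cell are at most $\epsilon_1/3$. On $A\cap A'$, the two paths therefore stay within $\epsilon_1$ of each other in both coordinates. Under $Q$, the data before and after $t+\delta$ are independent. By (2), (4), Lemma 3 and $\lambda\delta\ell^2\le1$, fixed paths in $A\cap A'$ satisfy

$$E^Q[G^2/G']\le\exp\{K_2(1+\rho^2+\rho'^2)\},$$

where $K_2$ does not depend on $c_0$.

The variable $\rho$ is at most a constant plus the suprema of the absolute values of two continuous martingales. Their brackets are at most $K\delta/\ell^2\le Kc_0$. Hence $\mathbb Ee^{K_2\rho^2}\le K$ if $c_0$ is small, and the same holds for $\rho'$. ■

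## 5 The Upper Bounds

We average over the data under the model and measure discrepancy by $(z-z')^2/(z+z')$. The errors of successive steps then add up, so no stability of the filter is needed.

**Lemma 5** *Consider either rule with $J=\lceil\sqrt\lambda/c_0\rceil$. For $1\le j<J$, let $\mathcal C_j$ be a family of cells determined by $Y_{\le t_j}$. Put $\bar v_j(C)=0$ for empty cells. Then*

$$\mathcal E(V^n)^2\le\frac{K\sqrt\lambda}n+K\sum_{j=1}^{J-1}\Big(E^Q\sum_{C\in\mathcal C_j}\bar v_j(C)+P\big(S_{t_j}\notin\textstyle\bigcup\mathcal C_j\big)\Big)+Ke^{-\sqrt\lambda/K}.$$

### 5.1 Related Proofs for the Upper Bounds

**Proof:** (of Lemma 5) By writing $F=(F+2)-2$, it suffices to treat $1\le F\le3$. Let $Z_0=\langle V,F\rangle$. For $j\ge1$, let

$$Z_j=\sum_iv^i\,\mathbb E[L_{t_j,1}F\mid\omega^i_{\le t_j}],$$

where the sum is over the particles just before the branching at $t_j$. Given the data, $(Z_j)$ is a martingale, and $Z_J=\langle V^n,F\rangle$.

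The function $f(z)=(z-Z_0)^2/(z+Z_0)$ satisfies

$$f(z')-f(z)-f'(z)(z'-z)=\frac{4Z_0^2(z'-z)^2}{(z+Z_0)^2(z'+Z_0)}\le\frac{4(z'-z)^2}{z+z'}$$

for $z,z'\ge0$, with $0/0=0$. Also, $E^Q(Z_J+Z_0)\le6$. By Cauchy–Schwarz and the martingale property,

$$\big(E^Q|Z_J-Z_0|\big)^2\le6E^Qf(Z_J)\le24\sum_{j=0}^{J-1}E^Q\frac{(Z_{j+1}-Z_j)^2}{Z_{j+1}+Z_j}.\tag{8}$$

Fix $j\ge1$ and write $Z_{j+1}=Z'+Z''$. Here $Z'$ collects the offspring born in a cell of $\mathcal C_j$ whose next piece of path lies in $A$. Let $z',z''$ be the means of $Z',Z''$ given all the data and the population before branching. Then $z'+z''=Z_j$ and

$$\frac{(Z_{j+1}-Z_j)^2}{Z_{j+1}+Z_j}\le\frac{2(Z'-z')^2}{Z_j}+2(Z''+z'').$$

By unbiasedness and Lemma 4,

$$E^Qz''=E^QZ''\le3P\big(S_{t_j}\notin\textstyle\bigcup\mathcal C_j\big)+Ke^{-\sqrt\lambda/K}.$$

A sum of $\xi_i$ independent copies of a variable $U$ has variance $w_i\operatorname{Var}U+\gamma_i(EU)^2\le w_iEU^2$. Different parents contribute independently. The conditional variance of $Z'$ is therefore at most

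$$9\sum_{C\in\mathcal C_j}\bar v_j(C)\sum_{i\in C}v^i\,\mathbb E_{s_i}[G^21_A],$$

where $s_i$ is the state of particle $i$. For each occupied cell, convexity of $1/z$ gives

$$\frac1{Z_j}\le\frac1{\sum_{l\in C}v^l\psi_{t_j}(s_l)}\le\frac1{v(C)^2}\sum_{l\in C}\frac{v^l}{\psi_{t_j}(s_l)}.$$

Under $Q$, the data after $t_j$ are independent of the current population and of $\mathcal C_j$. Averaging over these data and using Lemma 4,

$$E^Q\frac{(Z'-z')^2}{Z_j}\le KE^Q\sum_{C\in\mathcal C_j}\bar v_j(C).$$

For $j=0$, the variable $Z_1$ is an average of $n$ conditionally independent terms. The same argument applies with $\pi_0$ in place of the weighted population and $1/n$ in place of $\bar v_j(C)$. The support of $\pi_0$ meets at most $K/(\ell\ell_*)\le K\sqrt\lambda$ cells. Summing in (8) finishes the proof. ■

**Proof:** (of Theorem 1) Put $\kappa_t=1/\ell$ for $t\le\tau$, and $\kappa_t=1$ otherwise. Since $\delta\asymp\tau$,

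$$\sum_{j=1}^{J-1}\kappa_{t_j}t_j^{-1/2}\le K\ell^{-2}+2/\delta\le K\sqrt\lambda .\tag{9}$$

Fix $t=t_j$. For a cell $C$ with lower corner $(x_C,\theta_C)$, let

$$\rho_C=\Big(1+\frac{|x_C-\hat X_t|}{\kappa_t\ell}\Big)^2\Big(1+\frac{|\theta_C-\hat\theta_t|}{\ell_*t^{-1/2}}\Big)^2 .$$

Then $\sum_C\rho_C^{-1}\le K\kappa_tt^{-1/2}$. Let $C(S_t)$ be the cell containing $S_t$. Unbiasedness and Lemma 2 give $E^Q\sum_C\rho_Cv(C)=E^P\rho_{C(S_t)}\le K$. By Cauchy–Schwarz,

$$E^Q\sum_C\bar v_j(C)=\frac1nE^Q\Big(\sum_C\sqrt{v(C)}\Big)^2\le\frac{K\kappa_tt^{-1/2}}n .$$

Apply Lemma 5 with $\mathcal C_j$ the family of all cells, and use (9). ■

**Proof:** (of Theorem 3(a)) The ratio $\eta_j/\eta_{j-1}$ is the average of the likelihoods $L_{t_{j-1},t_j}$ of the particles, and $\eta_0=1$. Hence $E^Q\eta_j=1$.

For $t=t_j$, let $\mathcal C_j$ consist of the cells that meet the rectangle

$$|x-\hat X_t|\le\lambda^{\epsilon/4}\kappa_t\ell,\qquad |\theta-\hat\theta_t|\le\lambda^{\epsilon/4}\ell_*t^{-1/2}.$$

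There are at most $K\lambda^{\epsilon/2}\kappa_tt^{-1/2}$ of them. By Lemma 2, they miss $S_t$ with probability at most $K_p\lambda^{-p\epsilon/4}$ for every $p$. Lemma 5 and (9) give $\mathcal E(V^n)^2\le K\lambda^{1/2+\epsilon/2}/n+o(1)$. ■

## 6 The Lower Bounds

Conditioning on all the data gives $B$ a drift $u$ of order $\lambda^{1/4}$. A filter with short look-ahead cannot reproduce this drift. We show that the discrepancy forces $Z^n/Z$ to be correlated with a sum of the particles' Brownian increments.

Fix the data. Then $M_t=L_{0,t}\psi_t(S_t)$ is a positive martingale in the filtration of $\omega$. By martingale representation,

$$dM_t=M_t(u_t\,dB_t+\bar u_t\,dW_t),$$

where $u_t,\bar u_t$ are functions of $\omega_{\le t}$ and $Y$. By Girsanov's theorem, $\tilde B=B-\int u\,dt$ is a $P$-Brownian motion for the filtration $\sigma(Y,\omega_{\le t})$. The entropy formula for a change of drift [11] states that $E^P\log(M_1/M_0)=\frac12E^P\int_0^1(u^2+\bar u^2)dt$. Since $E^P\log(M_0/Z)\ge0$, Lemma 2(c) gives

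$$E^P\int_0^1u_t^2\,dt\le2I\le K\sqrt\lambda .\tag{10}$$

Now take any particle filter. Let $u^i,\bar u^i$ be these functions evaluated along particle $i$, and put

$$R_t=\sum_ir^i_t,\qquad r_t^i=v_t^i\psi_t(S^i_t)/Z .$$

Between branching times, Itô's formula gives

$$dr^i=r^i\big[(u^i-b^i)\,d\beta^i+(\bar u^i-\bar b^i)\,d\bar\beta^i\big].\tag{11}$$

The jumps at branching times have conditional mean zero. So $R$ is a nonnegative local martingale given the data. By Definition 1(a) and (e), it is a true martingale, with $R_1=Z^n/Z$.

Define a probability $\tilde P$ on the data, the system and one *marked* final particle by

$$\tilde E\,\Upsilon=E^Q\sum_iv^i_1\Upsilon(i).$$

Its marginal on the data and the system is $R_1P$. Under $\tilde P$, the symbols $\omega,u,b$ refer to the ancestral line of the marked particle.

Attach $\mathcal G_t$-measurable numbers $f^i\ge0$ to the particles alive at time $t$. Let $f$ be the number attached to the marked ancestor. For $F\ge0$,

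$$\tilde E[fF(\omega,Y)]=E^Q\sum_iv^i_tf^i\,\mathbb E[L_{t,1}F\mid\omega^i_{\le t}].\tag{12}$$

To see this, take $F$ bounded and sum $v^l_r\,\mathbb E[L_{r,1}F\mid\omega^l_{\le r}]$ over the descendants $l$ of particle $i$. As above, this is a local martingale in $r\ge t$. It is dominated by a constant times $ZR_r$, so it is a martingale. Monotone convergence removes the bound on $F$. In particular, $(\omega,Y)$ has the same law under $\tilde P$ as under $P$.

**Lemma 6** *Suppose the mean size is at most $n$ and $\tilde P(\int_0^1|u-b|\,dt\ge\Lambda)\ge1-\alpha$ for some $\Lambda>0$. Then, for every $y>0$,*

$$\tfrac12E^P|Z^n/Z-1|\ge(1-\alpha-y^{-2})\,\frac{\Lambda}{\Lambda+2y\sqrt n}.$$

**Lemma 7** *For each $\alpha\in(0,1)$, there is $c_\alpha>0$ such that, for $\lambda\ge1/c_\alpha$, every particle filter with $\Delta\le c_\alpha\tau$ satisfies*

$$\tilde P\Big(\int_0^1|u-b|\,dt\ge c_\alpha\lambda^{1/4}\Big)\ge1-\alpha .$$

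*If $b\equiv0$, the condition on $\Delta$ can be omitted.*

**Remark 2** Some restriction on look-ahead is necessary for guided particles. Start one particle from the posterior of $S_0$, give it weight $Z/\psi_0(S_0)$, and guide it by $(u,\bar u)$. By (11), it returns $Z$ exactly.

Theorem 3(b) has a different cause. Diffusion spreads the particles, yet the cloud keeps a width of about $\ell$. Selection in very small steps can achieve this only through so many births and deaths that the population size becomes unstable.

### 6.1 Related Proofs for the Lower Bounds

**Proof:** (of Lemma 6) Let

$$\Xi_t=\int_0^t\sum_i\operatorname{sgn}(u^i-b^i)\,d\beta^i,$$

where the sum is over the living particles. Under $P$, this is a continuous martingale with $E^P\Xi_1^2\le n$. Let $T$ be the first time that $|\Xi|=y\sqrt n$, capped at $1$. Doob's inequality gives $P(T<1)\le y^{-2}$.

By (11), $d[R,\Xi]=\sum_ir^i|u^i-b^i|\,dt$. Since $R$ is a martingale and the stopped $\Xi$ is bounded, localization gives $E^P[R_1\Xi_T]=E^P[R,\Xi]_T$. Put $e=E^P|R_1-1|$. By (12) and $E^P\Xi_T=0$,

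$$\tilde E\int_0^T|u-b|\,dt=E^P[(R_1-1)\Xi_T]\le y\sqrt n\,e .$$

On the other hand, $\tilde P(T=1)\ge P(T=1)-e/2$. So the left side is at least $\Lambda(1-y^{-2}-e/2-\alpha)$. Solving for $e$ proves the lemma. ■

**Proof:** (of Lemma 7) We choose a small $\epsilon\in(0,1)$, then a large $M$, and finally a large $\lambda$. None of the bounds will depend on the filter. Put $h=\epsilon\tau$. A filter with look-ahead at most $h$ also has look-ahead $h$, so we take $\Delta=h$.

In this proof, $t_j=jh$ and sums run over $0\le j<1/(2h)$. Define

$$U_j=\int_{t_j}^{t_{j+1}}u\,dt,\qquad b_j=\int_{t_j}^{t_{j+1}}b\,dt,\qquad \Sigma_j=\bar Y_{t_{j+2}}-H(X_{t_j}).$$

By Lemma 1, $\Sigma_j=\zeta_j+O(\ell^2)=O(\ell)$, where $\zeta_j=\zeta(t_j,t_{j+2})$. By (10),

$$\sum_jE^PU_j^2\le Kh\sqrt\lambda=K\epsilon .\tag{13}$$

*Step 1: future prices are correlated with $u$.* Let $B_j$ and $\tilde B_j$ be the increments of $B$ and $\tilde B$ over $[t_j,t_{j+1}]$, so that $U_j=B_j-\tilde B_j$. Since $\Sigma_j$ is a function of $Y$ and $\omega_{\le t_j}$, the sum $\sum_j\Sigma_j\tilde B_j$ has second moment at most $K\tau$. Also, $E^P\sum_j|\Sigma_j-\zeta_j||B_j|\le K\tau/\sqrt h\to0$. Next,

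$$E^P[\zeta_jB_j\mid\mathcal F_{t_j}]=H'(X_{t_j})\sigma(S_{t_j})\,h\ge h/K_0^2 .$$

The conditionally centered products $\zeta_jB_j$ have second moments at most $K\tau h$. They are orthogonal when their indices differ by at least $2+1/\epsilon$. Their sum therefore has second moment at most $K\tau/\epsilon$. With $c_1=1/(16K_0^2)$, we conclude that

$$P\Big(\sum_j\Sigma_jU_j\ge4c_1\Big)\to1 .\tag{14}$$

*Step 2: the part visible to the filter is small.* Put

$$\Sigma_j'=E^P[\Sigma_j\mid\omega_{\le t_{j+1}},Y_{\le t_{j+2}}],\qquad \Sigma_j^\circ=\Sigma_j-\Sigma_j'=O(\ell).$$

We have $E^P[\zeta_j\mid\mathcal F_{t_{j+2}}]=H'(X_{t_j})\sigma(S_{t_j})(B_{t_{j+2}}-B_{t_j})$. Hence $E^P(\Sigma_j')^2\le Kh$ once $\tau\le\epsilon$. By (13) and Cauchy–Schwarz, $E^P\sum_j|\Sigma'_jU_j|\le K\sqrt\epsilon$. Fix $\epsilon$ so that

$$P\Big(\sum_j|\Sigma_j'U_j|>c_1\Big)\le\alpha/4 .\tag{15}$$

*Step 3: the remainder is uncorrelated with $b$.* Let $\mathcal K_j=\sigma(\omega_{\le t_{j+1}},b_{\le t_{j+1}},Y_{\le t_{j+2}})$. We claim that

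$$\tilde E[\Sigma_j^\circ\mid\mathcal K_j]=0 .\tag{16}$$

Apply (12) at $t=t_{j+1}$, with $f$ bounded and $\mathcal K_j$-measurable, to the positive and negative parts of $\Sigma_j^\circ$. By Definition 1(d), the data after $t_{j+2}$ are $Q$-independent of the earlier data together with the system up to $t_{j+1}$. We may therefore replace the inner expectation in (12) by

$$E^Q[L_{t_{j+1},1}\Sigma_j^\circ\mid\omega_{\le t_{j+1}},Y_{\le t_{j+2}}].$$

This is zero by Bayes' formula and the definition of $\Sigma'_j$. So (16) holds.

Let $\hat b_j$ be the projection of $b_j$ onto $[-M\ell,M\ell]$. It is $\mathcal K_j$-measurable. By (16), the variables $\Sigma_j^\circ\hat b_j$ are orthogonal when their indices differ by at least $2+1/\epsilon$. Thus

$$\tilde E\Big(\sum_j\Sigma_j^\circ\hat b_j\Big)^2\le KM^2\ell^2/\epsilon^2\to0 .$$

Together with (14) and (15), this shows that, for fixed $M$ and large $\lambda$,

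$$\tilde P\Big(\sum_j\Sigma_j^\circ(U_j-\hat b_j)\ge2c_1\Big)\ge1-\alpha/2 .\tag{17}$$

*Step 4: removing large terms.* Call $j$ exceptional if $|U_j|>M\ell$ or $|\Sigma_j^\circ|>M\ell$. For such $j$,

$$|\Sigma_j^\circ||U_j-\hat b_j|\le2(M\ell)^{-1/2}|\Sigma_j^\circ||U_j|^{3/2}+2(M\ell)^{-2}|\Sigma_j^\circ|^4 .$$

We have $\sum_jE^P|\Sigma_j^\circ|^4\le K\ell^2/\epsilon$. By Hölder's inequality and (13), the exceptional terms have expected total absolute value at most $K(M^{-1/2}+M^{-2}/\epsilon)$. Fix $M$ so that this total exceeds $c_1$ with probability at most $\alpha/2$.

For the other indices, $|U_j-\hat b_j|\le|U_j-b_j|$ and $|\Sigma_j^\circ|\le M\ell$. By (17), with $\tilde P$-probability at least $1-\alpha$,

$$M\ell\int_0^1|u-b|\,dt\ge M\ell\sum_j|U_j-b_j|\ge c_1 .$$

This proves the lemma. The look-ahead condition was used only in Step 3, and (17) needs no such condition when $b\equiv0$. ■

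**Proof:** (of Theorem 2 and Corollary 1) Apply Lemmas 6 and 7 with $\alpha=1/4$, $y=2$ and $\Lambda=c_\alpha\lambda^{1/4}$. This gives the first statement of the theorem.

If $n/\sqrt\lambda\to0$ and $\Delta/\tau\to0$, the same lemmas give $\liminf\frac12E^P|R_1-1|\ge1-\alpha-y^{-2}$ for all $\alpha$ and $y$. Since $\frac12E^P|R_1-1|=E^P(1-R_1)^+$, we get $R_1\to0$ in probability. The case $b\equiv0$ follows from the last sentence of Lemma 7.

Lemma 7 with $b\equiv0$ also gives $E^P\int u^2dt\ge c\sqrt\lambda$. Hence $I\asymp\sqrt\lambda$ by (10). The rest of the corollary follows from Theorems 1 and 2. ■

**Proof:** (of Theorem 3(b)) We may assume $\epsilon\le1/4$. We may also assume $n\to\infty$, since Theorem 2 covers subsequences on which $n$ is bounded. Let $t_j=j\delta$ again. Let $m_j$ be the population after the branching at $t_j$, and let $\mathcal H_j$ be generated by the data and the system up to that moment.

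*Step 1: a reduction.* Put $\hat P=\eta_JQ$. Under $\hat P$, given $\mathcal H_j$, the particles move independently according to the signal law. The data of the step are then generated by one of these paths, chosen uniformly. The branching rule is unchanged. In particular, each $w_i$ has mean $1$ given the paths.

Under both $P$ and $\hat P$, the sequence $(m_j)$ is a martingale with $m_{j+1}\le2m_j$. Moreover, $Z^n=\eta_Jm_{J-1}/n$. Fix $M\ge2$ and let $\Omega_M$ be the event that $n/M<m_j<Mn$ for all $j<J$. Optional stopping gives

$$E^P\min(R_1,1)\le P\big(\max_jm_j\ge Mn\big)+\hat E\Big[\frac{m_{J-1}}n;\ \min_jm_j\le\frac nM\Big]+M\hat P(\Omega_M)\le\frac2M+M\hat P(\Omega_M).$$

It suffices to show that $\hat P(\Omega_M)\to0$. Constants below may depend on $M$.

*Step 2: the cloud is narrow.* Let $D=\lambda^{\epsilon/5}\ell$ and $j_0=\lceil J/2\rceil$. Call a particle present after the branching at $t_j$ *far* if its value is more than $D$ from $\hat X_{t_j}$. Let $j_1$ be the first $j\ge j_0$ at which $m_j\notin(n/M,Mn)$, or a far particle exists, or $j=J-1$. Let $\Omega'$ be the event that a far particle exists at $j_1$.

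Such a particle has weight $\eta_{j_1}/n$. Under $Q$, this is also the conditional mean, given $\mathcal H_{j_1}$, of the final weight of its descendants. By unbiasedness and Lemma 2(a),

$$\hat P(\Omega')=E^Q[\eta_{j_1};\Omega']\le nP\Big(\sup_{t\ge1/2}|X_t-\hat X_t|>D\Big)\to0 .\tag{18}$$

For $j_0\le j<j_1$, call the step $(t_j,t_{j+1}]$ *regular* if two conditions hold. First, no particle's value moves by more than $D$. Second, the sum of $1+|k-\hat X_{t_j}|$ over the prices $k$ of the trades in the step is at most $\lambda^{\epsilon/5}$.

Suppose the first condition holds, and condition on the path generating the data. The sum is then compound Poisson. Since $\lambda\delta\le1$, its $p$th moment is at most $K_p\lambda\delta$. For large $p$, the expected number of irregular steps is therefore at most

$$K_pJ\big(n\delta^{p/2}D^{-p}+\lambda\delta\,\lambda^{-p\epsilon/5}\big)\le K_p\big(n\lambda^{1-p/4}+\lambda^{1-p\epsilon/5}\big)\to0 .\tag{19}$$

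On a regular step, (1) gives $|w_i-1|\le KD\lambda^{\epsilon/5}\le\frac12$ for all $i$. Then $\gamma_i\ge|w_i-1|/2$, and so

$$\Big(\sum_i|w_i-1|\Big)^2\le KnD\lambda^{\epsilon/5}\sum_i\gamma_i .\tag{20}$$

*Step 3: selection must offset diffusion.* Put $\varphi_{il}(t)=1-\cos(X^i_t-X^l_t)$. Let $\Phi_j=\sum_{i,l}\varphi_{il}(t_j)$, summed over the population after branching. Two copies of the same parent contribute zero, and different parents branch independently. Hence

$$\hat E[\Phi_{j+1}\mid\mathcal H_j]=\hat E\Big[\sum_{i\ne l}w_iw_l\,\varphi_{il}(t_{j+1})\Big|\mathcal H_j\Big]=\hat E\Big[\sum_{i\ne l}\big(1+(w_i-1)(w_l-1)\big)\varphi_{il}(t_{j+1})\Big|\mathcal H_j\Big].$$

For $i\neq l$, the Itô drift of $\varphi_{il}$ is at least $K_0^{-2}-K|X^i-X^l|$. For $j_0\le j<j_1$, each pair thus gains at least $c\delta$ in conditional mean. On a regular step, $\varphi_{il}\le8D^2$. On any step, $\varphi_{il}\le2$ and $\sum_i|w_i-1|\le2m_j$. By (20), for $j_0\le j<j_1$,

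$$\hat E[\Phi_{j+1}-\Phi_j\mid\mathcal H_j]\ge cn^2\delta-K\hat E\Big[nD^3\lambda^{\epsilon/5}\sum_i\gamma_i+n^21_{\text{irregular}}\,\Big|\,\mathcal H_j\Big].$$

Sum over these $j$. The expected total of the $\gamma_i$ equals $\hat E(m_{j_1}-m_{j_0})^2\le Kn^2$. Also, $\Phi_{j_1}-\Phi_{j_0}\le Kn^2(D^2+1_{\Omega'})$. By (18) and (19),

$$\delta\,\hat E(j_1-j_0)\le KnD^3\lambda^{\epsilon/5}+o(1)\le K\lambda^{-\epsilon/5}+o(1).$$

On $\Omega_M\setminus\Omega'$, we have $j_1=J-1$ and $\delta(j_1-j_0)\ge1/4$. Hence $\hat P(\Omega_M)\to0$. ■

## 7 Conclusions

Under Assumptions 1–3, the likelihood of about $\lambda$ trades requires of order $\sqrt\lambda$ particles within the class of Theorem 2, and an online branching filter attains this order. The same population gives the joint posterior of the value and of a static or reflected Brownian volatility factor. The filter of Xiong and Zeng has the optimal exponent when it branches once in about $c_0\sqrt\lambda$ trades. Its likelihood loses that exponent when the mesh is at most $1/\lambda$.

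Several questions remain. We have not shown that the exponent $3/4$ in Theorem 3(b) is sharp, nor identified the constant in Corollary 1. The posterior of the current value alone may need far fewer particles than the likelihood. Correlated particle motions fall outside Theorem 2 and may do better. Jumps in the value and noise laws with infinite Fisher information are not covered.
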